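# A Short Proof of the Semilocal Convergence of the Newton–Kurchatov Method under Weak Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A shorter proof is given of the semilocal convergence theorem of Argyros, Shakhno and Yarmola for the Newton–Kurchatov method. Its hypotheses are kept: ω-type conditions on the derivative and the divided differences, and scalar conditions on the radius of a ball. On this ball, residuals control distances. Once the residuals of the iterates are known to decay, this one inequality gives convergence, uniqueness and an error estimate. For $n\ge1$ the estimate is $M^n\eta$ instead of $M^n\eta/(1-M)$, where $\eta$ bounds the first step and $M<1$ is the rate in the theorem.

**Keywords:** Newton–Kurchatov method; semilocal convergence; ω-type conditions; ε-type conditions; divided differences; residual estimates

## 1. Introduction

When only a part of a nonlinear operator is differentiable, Newton's linearization of that part can be combined with Kurchatov's divided difference [2] for the rest. Argyros, Shakhno and Yarmola [1] proved a semilocal convergence theorem for this method. They use ω-type conditions of the kind studied by Hernández and Rubio [3], and model their proof on that of Shakhno and Yarmola [4]. We give a simpler proof of their theorem.

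The problem is to solve

$$H(x)\equiv F(x)+G(x)=0, \tag{1}$$

where $F,G:D\to Y$ are defined on an open convex subset $D$ of a Banach space $X$ and take values in a Banach space $Y$. The operator $F$ is Fréchet differentiable. The operator $G$ is continuous and has divided differences, that is, bounded linear operators $G(x;y)$ with $G(x;y)(x-y)=G(x)-G(y)$ for $x,y\in D$. Starting from $x_{-1},x_0\in D$, the method computes

$$x_{n+1}=x_n-A_n^{-1}H(x_n),\qquad A_n=F'(x_n)+G(2x_n-x_{n-1};x_{n-1}),\qquad n\ge0. \tag{2}$$

We write $B(x,r)$ for an open ball and $\overline{B(x,r)}$ for its closure.

The conditions of [1] involve nonnegative functions $\omega_1^0,\omega_2^0,\omega_1,\omega_2$, nondecreasing in each argument. The center conditions require, for $x,y\in D$,

$$\|A_0^{-1}(F'(x)-F'(x_0))\|\le\omega_1^0(\|x-x_0\|), \tag{3}$$

$$\|A_0^{-1}(G(x;y)-G(2x_0-x_{-1};x_{-1}))\|\le\omega_2^0(\|x-(2x_0-x_{-1})\|,\|y-x_{-1}\|). \tag{4}$$

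Let $\alpha$ be a bound for $\|x_0-x_{-1}\|$. The equation

$$w(u):=\omega_1^0(u)+\omega_2^0(3u+\alpha,u+\alpha)=1 \tag{5}$$

is assumed to have a least positive solution $R_0$, and $D_0=D\cap B(x_0,3R_0)$. (In [1] the parameter of this equation is written $a$. We read it as $\alpha$; defining $R_0$ with any $0<a\le\alpha$ works equally well.) The restricted conditions require, for $x,y,u,v\in D_0$ with $2y-x\in D_0$,

$$\|A_0^{-1}(F'(x)-F'(y))\|\le\omega_1(\|x-y\|), \tag{6}$$

$$\|A_0^{-1}(G(2y-x;x)-G(u;v))\|\le\omega_2(\|2y-x-u\|,\|x-v\|). \tag{7}$$

Finally, for an integrable function $h$ and the radius $R$ defined below,

$$\omega_1(tr)\le h(t)\,\omega_1(r),\qquad t\in[0,1],\ r\in[0,R]. \tag{8}$$

The simplification comes from applying the center conditions to $H$ itself, before any iterate is studied. They show that $x\mapsto x-A_0^{-1}H(x)$ has Lipschitz constant less than one on $\overline{B(x_0,R)}$, so points with small residuals are close to each other. This classical device underlies the proofs of the contraction principle by Boyd and Wong [5] and Palais [6], and our last step follows Palais. Ferreira and Svaiter [7] use the normalization $A_0=I$ and track residuals for Newton's method. Roubal [8] also tracks residuals, for generalized equations, but obtains convergence by summing tails of the steps, as is done in [1].

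## 2. Semilocal Analysis

Two textbook facts are used [9, Chapter VIII].

- *Banach lemma.* If $T$ is a bounded linear operator on $X$ and $\|T-I\|\le q<1$, then $T$ is invertible and $\|T^{-1}\|\le1/(1-q)$.
- *Mean value inequality.* If $f:[0,1]\to X$ is differentiable and $\|f'(t)\|\le g(t)$ with $g$ nondecreasing, then $\|f(1)-f(0)\|\le\int_0^1g(t)\,dt$.

Put $\Phi=\int_0^1h(t)\,dt$. The next statement is Theorem 1 of [1], with the estimate (11) added.

**Theorem 1.** *In the setting of Section 1, suppose that:*

- *$A_0$ is invertible, and*
$$\|A_0^{-1}H(x_0)\|\le\eta,\qquad\|x_0-x_{-1}\|\le\alpha; \tag{9}$$
- *conditions (3) and (4) hold on $D$, conditions (6) and (7) hold on $D_0$, and (8) holds;*
- *with $m=\Phi\omega_1(\eta)+\max\{\omega_2(\eta+\alpha,\alpha),\omega_2(2\eta,\eta)\}$, the number $R$ is the least solution exceeding both $\eta$ and $\alpha$ of*
$$u\left(1-\frac{m}{1-w(u)}\right)-\eta=0; \tag{10}$$
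- *$q:=w(R)<1$, $\ M:=m/(1-q)<1$ and $B(x_0,3R)\subset D$.*

*Then $R<R_0$, and the iterates (2) are well defined, stay in $B(x_0,R)$ and converge to a solution $x^*$ of (1), which is the only solution in $\overline{B(x_0,R)}$. Moreover,*

$$\|x_n-x^*\|\le M\|x_n-x_{n-1}\|\le M^n\eta,\qquad n\ge1. \tag{11}$$

**Proof.** Multiplying $F$ and $G$ by $A_0^{-1}$ preserves the hypotheses, the iterates and the solutions, so let $Y=X$ and $A_0=I$. Write $B=B(x_0,R)$ and $s_n=x_{n+1}-x_n$. As $w$ is nondecreasing and $w(R)<1=w(R_0)$, we have $R<R_0$. Equation (10) says that $\eta=(1-M)R$, and $M>0$ because $\eta<R$. Hence

$$B(x_0,3R)\subset D_0,\qquad(1+M+\dots+M^n)\,\eta<R\quad(n\ge0). \tag{12}$$

Let $x,y\in\overline B$ and let $A$ be a bounded linear operator. The mean value inequality for $f(t)=F(x+t(y-x))+t(G(y;x)-A)(y-x)$ gives

$$\|H(y)-H(x)-A(y-x)\|\le\|y-x\|\int_0^1g(t)\,dt \tag{13}$$

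for every nondecreasing $g$ with $g(t)\ge\|F'(x+t(y-x))+G(y;x)-A\|$.

*Residuals control distances.* Adding (3) and (4) gives

$$\|F'(z)+G(u;v)-I\|\le q\qquad\text{for } z,v\in\overline B,\ u\in B(x_0,3R), \tag{14}$$

since $\|u-(2x_0-x_{-1})\|\le3R+\alpha$ and $\|v-x_{-1}\|\le R+\alpha$. So (13) applies with $A=I$ and $g\equiv q$, and the triangle inequality yields

$$(1-q)\|y-x\|\le\|H(y)-H(x)\|\qquad\text{for }x,y\in\overline B. \tag{15}$$

*Residuals decay.* We show by induction that $s_n$ is defined and $\|s_n\|\le M^n\eta$ for $n\ge0$. For $n=0$ this is (9). Suppose it holds up to some $n\ge0$. By (12) and $\alpha<R$, the points $x_{-1},\dots,x_{n+1}$ lie in $B$. Note that $2y-x\in B(x_0,3R)\subset D_0$ whenever $x,y\in B$.

Put $\beta=\max\{\alpha,\eta\}$. Then $\|s_n\|\le\eta$ and $\|s_{n-1}\|\le\beta$, and $2x_n-x_{n-1}-x_{n+1}=s_{n-1}-s_n$. Adding (6) and (7) therefore gives

$$\|F'(x_n+ts_n)+G(x_{n+1};x_n)-A_n\|\le\omega_1(t\eta)+\omega_2(\eta+\beta,\beta),\qquad 0\le t\le1.$$

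The last term is one of the two entries of the maximum in $m$, so by (8) the right side has integral at most $m$. Since $H(x_n)+A_ns_n=0$, inequality (13) with $A=A_n$ yields

$$\|H(x_{n+1})\|\le m\|s_n\|=(1-q)M\|s_n\|. \tag{16}$$

By (14) and the Banach lemma, $A_{n+1}$ is invertible and $\|A_{n+1}^{-1}\|\le1/(1-q)$. Thus $s_{n+1}$ is defined and $\|s_{n+1}\|\le M\|s_n\|$, which completes the induction.

*Conclusion.* By (16), $\|H(x_n)\|\le mM^{n-1}\eta\to0$. By (15), $\{x_n\}$ is then a Cauchy sequence. Its limit $x^*\in\overline B$ solves (1), because $H$ is continuous. Inequality (15) also shows that $H$ is injective on $\overline B$, which is the uniqueness. Finally, (15) for the pair $x_n,x^*$, combined with (16), gives (11). □

The same proof covers ε-type conditions. The next statement corresponds to Theorem 2 of [1]. There the set $D_0$ is left unspecified; here we require it to contain $B(x_0,3R)$.

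**Theorem 2.** *Let $F$ and $G$ be as in (1), and let $D_0$ be a subset of $D$. Suppose that:*

- *$A_0$ is invertible and $\|A_0^{-1}H(x_0)\|\le\eta$;*
- *conditions (3), (4), (6) and (7) hold with positive constants $\varepsilon_1^0,\varepsilon_2^0,\varepsilon_1,\varepsilon_2$ as their right sides;*
- *$\varepsilon_1^0+\varepsilon_2^0<1$ and $\gamma:=(\varepsilon_1+\varepsilon_2)/(1-\varepsilon_1^0-\varepsilon_2^0)<1$;*
- *$\|x_0-x_{-1}\|<R$, $\ \eta/(1-\gamma)<R$ and $B(x_0,3R)\subset D_0$.*

*Then the iterates (2) are well defined, stay in $B(x_0,R)$ and converge to the only solution $x^*$ of (1) in $\overline{B(x_0,R)}$. Moreover, $\|x_n-x^*\|\le\gamma^n\eta$ for $n\ge1$.*

**Proof.** Take constant ω-functions, $h\equiv1$ and $\alpha=\|x_0-x_{-1}\|$, so that $q=\varepsilon_1^0+\varepsilon_2^0$ and $M=\gamma$. Then (12) holds by hypothesis. After (12), the proof of Theorem 1 uses neither $R_0$ nor Equation (10), so it applies unchanged. □

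For Lipschitz conditions one may take $h(t)=t$, and substitution gives the following.

**Corollary 1.** *Let the hypotheses of Theorem 1 hold with $h(t)=t$, $\omega_1^0(r)=2\ell_0r$, $\omega_1(r)=2\ell r$, $\omega_2^0(r,s)=p_0(r+s)$ and $\omega_2(r,s)=p(r+s)$. Then its conclusions hold with*

$$M=\frac{\ell\eta+p\,(\eta+2\max\{\alpha,\eta\})}{1-2\ell_0R-p_0(4R+2\alpha)}.$$

**Remark 1.** The only earlier proof of Theorem 1 known to us is that of [1]. We retain from it the linearization bound (16), the inversion of $A_n$, and the geometric sum that keeps the iterates in the ball. Three parts of that proof are no longer needed.

1. *The separate uniqueness argument.* In [1], an operator $\int_0^1F'(x^*+t(y^*-x^*))\,dt+G(y^*;x^*)$ is formed from two solutions, estimated and inverted. Here uniqueness is read off from (15), and no operator-valued integral occurs.
2. *The summation of tails.* In [1], the Cauchy property comes from adding the steps between $x_n$ and $x_{n+p}$. Here it also follows from (15). That summation is the source of the factor $1/(1-M)$, which explains why (11) is sharper.
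3. *The separate first iteration.* In [1], the estimates are carried out for $x_2$ and then again for $x_{n+1}$, under a three-part induction hypothesis. With $\beta=\max\{\alpha,\eta\}$ one step covers every $n\ge0$, and the induction carries one inequality.

As a result, each of (3), (4), (6) and (7) is invoked exactly once. The Banach lemma is applied once instead of three times, and there is one geometric sum instead of three. The proof also verifies $R<R_0$, which is stated in [1] without an argument and which justifies the use of (6) and (7).

## 3. Numerical Results

An exactly solvable example shows that, for each $M\in(0,1)$, the bound (11) cannot be improved by a constant factor.

Let $X=Y=D=\mathbb R$, $0<c<1/2$ and $0<\alpha<1$. Put

$$F(x)=x-1,\qquad G(x)=-c\max\{x-\alpha,0\},\qquad x_0=0,\qquad x_{-1}=-\alpha,$$

and let $G(x;x)$ be the right derivative of $G$. All divided differences of $G$ lie in $[-c,0]$, and $G(\alpha;-\alpha)=0$. So $A_0=1$, and we may take

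$$\eta=1,\qquad\omega_1\equiv0,\qquad h\equiv1,\qquad\omega_2^0\equiv\omega_2\equiv c,\qquad\omega_1^0(u)=\max\Big\{u-\frac{1-c}{1-2c},\,0\Big\}.$$

The last choice serves only to make (5) solvable. The hypotheses of Theorem 1 hold with $q=m=c$, $M=c/(1-c)$ and $R=(1-c)/(1-2c)$. Direct calculation gives

$$x_1=1,\qquad x^*=\frac{1-c\alpha}{1-c},\qquad|x_1-x^*|=(1-\alpha)M\eta.$$

Thus at $n=1$ the ratio of the error to the bound (11) tends to $1$ as $\alpha\to0$. Table 1 compares (11) with the bound $M^n\eta/(1-M)$ that follows from the proof in [1].

**Table 1.** The error of $x_1$ and its bounds for $\alpha=0.01$.

| $c$ | $M$ | $\lvert x_1-x^*\rvert$ | $M\eta$ | $M\eta/(1-M)$ |
|---|---|---|---|---|
| 1/5 | 0.25 | 0.2475 | 0.25 | 1/3 |
| 1/3 | 0.5 | 0.495 | 0.5 | 1 |
| 9/19 | 0.9 | 0.891 | 0.9 | 9 |
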